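# The Price of a Safe Best Response in Self-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many episodes of self-play are needed to meet the two standard objectives of a zero-sum Markov game with a single policy. Consider a tabular game with $S$ states and action sets of sizes $A$ and $B$, and ignore factors of the horizon. Bai, Jin and Yu (2020) learn an $\epsilon$-approximate Nash equilibrium in $\tilde O(S(A+B)/\epsilon^2)$ episodes, and observe that best responding to a Markov opponent is a single-agent problem. We show that these two guarantees cannot be combined at the same rate. Learning the Nash policy that does best against a known Markov opponent has minimax sample complexity
$$\tilde\Theta\big(\min\{SAB/\epsilon^{2},\ S(A+B)/\epsilon^{5/2}\}\big).$$
Against a mixture of $m$ Markov policies, the exponent $5/2$ becomes $2+m/2$. The lower bound holds even when an exact equilibrium and an exact best response are both known in advance. The matching upper bounds come from two new self-play algorithms.

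## 1 Introduction

Agents trained by self-play are judged in two ways. They should be hard to exploit, and they should score well against the opponents they are likely to meet. An arbitrary equilibrium only meets the first requirement, since it may ignore the opponent's mistakes. A standard remedy, developed largely for poker, is to choose among the unexploitable policies one that does best against a model of the opponent [16, 10, 8]. We call this policy a *safe best response*.

Bai, Jin and Yu [4] formulate the two objectives side by side for episodic Markov games. For equilibria, their Nash V-learning algorithm needs $\tilde O(\mathrm{poly}(H)S(A+B)/\epsilon^2)$ episodes, where $H$ is the horizon. It can therefore succeed without trying most of the $AB$ action pairs. For best responses, they prove computational hardness against opponents with memory, and note that a Markov opponent reduces the game to a Markov decision process. With a Markov opponent, each objective alone is thus attainable at the rate $S(A+B)/\epsilon^2$. This raises a question:

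<p align="center"><b>Can self-play find the best equilibrium against a given opponent as fast as it finds some equilibrium?</b></p>

We prove that it cannot, and we determine the price up to factors of $H$ and logarithms. A learner may keep the linear dependence on $A+B$ or the rate $\epsilon^{-2}$, but not both.

### 1.1 Our contributions

Let the opponent model be a known mixture of $m$ Markov policies. The case $m=1$ is a single Markov opponent.

- We give an algorithm, *Frontier Q-learning*, that learns a safe best response in $\tilde O(mH^5SAB/\epsilon^2)$ episodes (Section 3).
- We give a second algorithm, *Frontier V-learning*, that needs $\tilde O(H^{5+m}S(A+B)/\epsilon^{2+m/2})$ episodes for fixed $m$ (Section 4).
- Our main result is that every algorithm needs
$$\Omega\Big(\frac{H^3S(A+B)}{\epsilon^2}\min\Big\{A,\ B,\ \Big(\frac{c_0H}{\epsilon}\Big)^{m/2}\Big\}\Big)$$
episodes, for an absolute constant $c_0$ (Section 5). The better of the two algorithms is therefore near-optimal in $S,A,B,\epsilon$. With logarithmically many opponent types, the product $AB$ is unavoidable even at constant accuracy.

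The exponent has a geometric explanation. Once the opponent has made a mistake, a safe policy may put that much value at risk. Different histories reach the same state with different amounts to risk, so the learner needs the whole trade-off between guarantee and profit at that state. This trade-off is an $m$-dimensional concave surface. Approximating it takes about $\epsilon^{-m/2}$ points, and each point can cost $(A+B)/\epsilon^2$ fresh samples.

### 1.2 Related Work

**Table 1.** Episodes needed for accuracy $\epsilon$. The last three rows are for $m=1$.

| Objective | Result | Sample complexity |
|---|---|---|
| Nash equilibrium | Model-based [15] | $\tilde O(H^3SAB/\epsilon^2)$, to leading order |
| Nash equilibrium | V-learning [4, 9] | $\tilde O(H^5S(A+B)/\epsilon^2)$ |
| Nash equilibrium | Lower bound, see [4] | $\Omega(H^3S(A+B)/\epsilon^2)$ |
| Safe best response | **Theorem 6** | $\tilde O(H^5SAB/\epsilon^2)$ |
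| Safe best response | **Theorem 7** | $\tilde O(H^6S(A+B)/\epsilon^{5/2})$ |
| Safe best response | **Theorem 9** | $\Omega(\min\{H^3SAB/\epsilon^2,\ H^{7/2}S(A+B)/\epsilon^{5/2}\})$ |

**Markov games.** The horizon dependence of [4] was improved in [9, 15], and [11] obtains the minimax rate with a generative model. These works accept any equilibrium. Lower bounds proportional to $AB$ are known when the reward is withheld during sampling [15, 21], whereas our hard games have known rewards. Another line plays online against an opponent the learner does not control [19, 14, 13]. In particular, [14] pursues safety and exploitation together through regret. Its statistical hardness comes from an unknown opponent, while ours holds for a known one.

**Safe exploitation.** The objective comes from McCracken and Bowling [16], Johanson, Zinkevich and Bowling [10], and Ganzfried and Sandholm [8]. The last of these develops the principle of risking what the opponent has given away. Bruyère et al. [5] study a close relative on graphs and show that it requires memory. All four take the game as known. Related trade-offs are studied in [12, 17]. We know of no earlier minimax rate for this objective in an unknown Markov game.

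**Techniques.** We borrow the following tools.

- Certified policies, and bandit algorithms run at each state, come from [4].
- Treating the adversary as one more hidden type follows Aumann and Maschler [3], and recursion on sets of payoff vectors follows [1]. Vector payoffs in unknown Markov games appear in [20], with bounds that scale with $AB$.
- Our grid is a version of Dudley's approximation of convex bodies [7].
- We also use stage-based updates [22], implicit exploration [18], the waiting state of [6], and the change of measure of [2].

## 2 Preliminaries

We use the model of [4]. A game has horizon $H$, states $\mathcal S$, action sets $\mathcal A,\mathcal B$, transitions $\mathbb P_h(\cdot|s,a,b)$, deterministic rewards $r_h(s,a,b)\in[0,1]$, and a fixed initial state $s_1$. The players move simultaneously and then see each other's action. During training the learner controls both players.

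**Policies and values.** A *general* policy may depend on the history and on a private random seed. A *Markov* policy draws each action afresh from a distribution that depends only on $(h,s)$. For policies started in state $s$ at step $h$, let $V_h^{\mu,\nu}(s)$ be the expected remaining reward, and let $V_h^{\mu,\dagger}(s)=\inf_\nu V_h^{\mu,\nu}(s)$, over general $\nu$. We omit $(h,s)$ when it equals $(1,s_1)$. The value of the game is $V^\star=\max_\mu V^{\mu,\dagger}$. A policy $\mu$ is *safe* if $V^{\mu,\dagger}=V^\star$, that is, if it is an exact Nash policy.

**Learning objective.** The learner is given Markov policies $\nu^1,\dots,\nu^m$ of the min-player and a distribution $\omega$ on $[m]$. The *opponent model* $\bar\nu$ privately draws a type $j\sim\omega$ and follows $\nu^j$ for the whole episode.

**Definition 1** ($\epsilon$-approximate safe best response). A general policy $\hat\mu$ is an *$\epsilon$-approximate safe best response* to $\bar\nu$ if
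$$V^{\hat\mu,\dagger}\ge V^\star-\epsilon\qquad\text{and}\qquad V^{\hat\mu,\bar\nu}\ge\sup_{\mu\text{ safe}}V^{\mu,\bar\nu}-\epsilon .$$

For equilibria alone, the certified policies of [4] can be replaced by Markov policies [9]. Here memory is essential, as it is in [5].

**Example 2.** Take one state, $H=2$ and $\mathcal B=\{0,1\}$. Step 1 pays $b_1$. At step 2, a cautious action pays $1/2$ and a bold action pays $b_2$. The model draws $b_1$ uniformly and plays $b_2=1$. Then $V^\star=1/2$. Being bold exactly when $b_1=1$ is safe and earns $5/4$. A Markov policy that is bold with probability $x$ guarantees $(1-x)/2$ and earns $1+x/2$, so it fails Definition 1 for every $\epsilon<1/8$.

**Profiles and menus.** The *profile* of a policy is the vector
$$\mathbf v_h^\mu(s)=\big(V_h^{\mu,\dagger}(s),V_h^{\mu,\nu^1}(s),\dots,V_h^{\mu,\nu^m}(s)\big),$$
with coordinates $0,\dots,m$. Inequalities between vectors are coordinatewise. For $q\in\mathbb R_+^{m+1}$, put $|q|=\sum_jq_j$ and
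$$G_h(s,q)=\sup_\mu\langle q,\mathbf v_h^\mu(s)\rangle .$$
This function is convex and positively homogeneous in $q$. Let $\mathcal Q=\{q\ge0:|q|=1\}$.

**Definition 3** (Menu). A *menu* at $(h,s)$ is a nonempty compact set $\mathcal C\subseteq[0,H-h+1]^{m+1}$, with a policy $\mu_v$ attached to each $v\in\mathcal C$. It is *valid with width $\delta$* if

- **(M1)** $v\le\mathbf v_h^{\mu_v}(s)$ for all $v\in\mathcal C$;
- **(M2)** $G_h(s,q)\le\max_{v\in\mathcal C}\langle q,v\rangle+\delta|q|$ for all $q\ge0$.

**Lemma 4.** Let $\mathcal C$ be valid with width $\delta$ at $(1,s_1)$, and let $\underline V=\max_{v\in\mathcal C}v_0$. Maximize $\sum_{j\ge1}\omega_jv_j$ over $v\in\mathrm{conv}\,\mathcal C$ subject to $v_0\ge\underline V-\delta$. The corresponding mixture of attached policies is a $2\delta$-approximate safe best response.

Throughout, $K$ is the number of episodes, $p\in(0,1]$ is the failure probability, $\epsilon\in(0,H]$, and $\iota=\log(3mHSABK/p)$. The letter $C$ denotes a large absolute constant.

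## 3 Frontier Q-learning

This section gives an exploration scheme shared by both algorithms, and then its first instance.

**Algorithm part I: exploration.** Each pair $(h,s)$ keeps a menu $\mathcal C_h(s)$ and owns a finite set of *cells*. Each cell $c$ has a width $\gamma(c)$, initially $H$. Given parameters $\rho,\xi\ge0$, the width of the state is
$$\delta_h(s)=\min\{H,\ \rho+\max_c\gamma(c)\}.$$
We set $\mathcal C_{H+1}=\{0\}$ and $\delta_{H+1}=0$.

The visits to a cell are divided into *stages* of lengths $n_1=H$ and $n_{i+1}=\lfloor(1+1/H)n_i\rfloor$. Within a stage of a step-$h$ cell, $s'_t$ is the next state observed at the $t$-th visit. We write $\mathcal C_t(\cdot)$ and $\delta_t(\cdot)$ for the step-$(h+1)$ menus and widths just before that visit.

> **Algorithm 1** (Frontier exploration). In each of $K$ episodes, at each step $h$:
>
> 1. Select a cell $c$ of $(h,s_h)$ with the largest width, and play the action pair it chooses.
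> 2. If this completes a stage of length $n$, replace the vectors stored by $c$ and set
> $$\gamma(c)\leftarrow\frac1n\sum_{t=1}^n\delta_t(s'_t)+\frac{\xi}{\sqrt n}.\tag{1}$$
>
> At the end, take the episode that began with the smallest $\delta_1(s_1)$. Apply Lemma 4 to the menu $\mathcal C_1(s_1)$ and width held at that time.

Each cell initially stores the zero vector, with an arbitrary policy. Vectors stored at step $h$ are clipped coordinatewise to $[0,H-h+1]$. A superscript $k$ refers to the start of episode $k$.

**Lemma 5.** If each step has $X$ cells in total, then every run satisfies
$$\frac1K\sum_{k=1}^K\delta_1^k(s_1)\le3H\Big(\frac{XH^2}K+5\xi\sqrt{\frac{HX}K}+\rho\Big).$$

**Algorithm part II: certified menus.** In Frontier Q-learning, the cells of $(h,s)$ are the pairs $(a,b)$, and each cell plays its own pair. We take $\rho=0$ and $\xi=4H\sqrt{m\iota}$. Fix a $1/K$-net $\mathcal N$ of $\mathcal Q$ in $\ell_1$, with $|\mathcal N|\le(3mK)^m$.

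Let $g_t(q,s')$ maximize $\langle q,v\rangle$ over $v\in\mathcal C_t(s')$. At the end of a stage, the cell stores the set $U_{ab}=\{u^q:q\in\mathcal N\}$, where
$$u^q=\big(r_h(s,a,b)-H\sqrt{m\iota/n}\big)\mathbf 1+\frac1n\sum_{t=1}^ng_t(q,s'_t).$$
The continuation attached to $u^q$ draws $t\in[n]$ uniformly and, on reaching $s'$, follows the policy attached to $g_t(q,s')$.

For $x\in\Delta_{\mathcal A}$ and vectors $u=(u_{ab})$, define $\Phi(x,u)\in\mathbb R^{m+1}$ by
$$\Phi_0=\min_b\sum_ax(a)u_{ab,0},\qquad\Phi_j=\sum_{a,b}x(a)\,\nu_h^j(b|s)\,u_{ab,j}\quad(j\ge1).\tag{2}$$
The menu is $\mathcal C_h(s)=\{\Phi(x,u):x\in\Delta_{\mathcal A},\ u_{ab}\in\mathrm{conv}\,U_{ab}\}$. The attached policy plays $a\sim x$, sees $b$, and follows the mixture of continuations that represents $u_{ab}$.

**Theorem 6** (Sample complexity of Frontier Q-learning). If $K\ge CmH^5SAB\iota/\epsilon^2$, then with probability at least $1-p$ the output is an $\epsilon$-approximate safe best response.

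## 4 Frontier V-learning

To avoid the product $AB$, we now give each cell one point of the trade-off to learn. The difficulty is in choosing these points. An evenly spaced grid of directions $q$ has error proportional to its spacing, because $G_h(s,\cdot)$ can have kinks. We instead let the min-player choose $q$, subject to a quadratic penalty. The error then becomes quadratic in the spacing.

**Algorithm description.** Let $d=\lceil5H\sqrt{m/\epsilon}\rceil$, and cut $[-2H,2H]$ into $d$ equal intervals. The cells of $(h,s)$ are the $d^m$ vectors $z$ for which $z_0=0$ and every other coordinate is a midpoint of one of these intervals. Put
$$R_z(q)=\tfrac H2\|q\|_2^2-\langle z,q\rangle,\qquad\rho=2mH/d^2,\qquad\xi=60H\sqrt{(A+B+m)\iota}.$$
Each cell stores a single vector $v^z$, and $\mathcal C_h(s)=\{v^z\}_z$.

The min-player uses the arms $\mathcal I=\mathcal B\sqcup[m]$. Arm $b\in\mathcal B$ has type $\tau(b)=0$ and plays $b$. Arm $j\in[m]$ has type $\tau(j)=j$ and plays a draw from $\nu_h^j(\cdot|s)$. For $\lambda\in\Delta_{\mathcal I}$, let
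$$q^b(\lambda)=\big(\lambda(b),\ \lambda(1)\nu_h^1(b|s),\dots,\lambda(m)\nu_h^m(b|s)\big),\qquad q(\lambda)=\sum_bq^b(\lambda).$$
Thus $q^b(\lambda)_j$ is the probability that the type is $j$ and the action is $b$.

Each stage starts two fresh copies of the bandit algorithm of Appendix F, with $D=3H$. The *max-bandit* has arms $\mathcal A$ and no penalty. The *min-bandit* has arms $\mathcal I$ and penalty $R(\lambda)=R_z(q(\lambda))$. At the end of the stage, the min-bandit reports lower confidence bounds $\underline\ell(i)$ on the average loss of each arm.

> **Algorithm 2** (One stage of cell $z$). At visit $t=1,\dots,n$:
>
> 1. Obtain $x_t\in\Delta_{\mathcal A}$ and $\lambda_t\in\Delta_{\mathcal I}$ from the bandits. Let $g_t(b,s')$ maximize $\langle q^b(\lambda_t),v\rangle$ over $v\in\mathcal C_t(s')$.
> 2. Draw $a_t\sim x_t$ and $i_t\sim\lambda_t$ independently, and let arm $i_t$ choose $b_t$. Observe $r_t$ and $s'_t$.
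> 3. Set $Y_t=r_t+g_t(b_t,s'_t)_{\tau(i_t)}$. Give loss $Y_t$ to the min-bandit and loss $D-Y_t-\delta_t(s'_t)$ to the max-bandit.
>
> After visit $n$, store $v^z_0=\min_{b\in\mathcal B}\underline\ell(b)$ and $v_j^z=\underline\ell(j)$ for $j\in[m]$.
>
> The policy attached to $v^z$ draws $t\in[n]$ uniformly, plays $a\sim x_t$, sees $(b,s')$, and follows the policy attached to $g_t(b,s')$.

**Theorem 7** (Sample complexity of Frontier V-learning). If
$$K\ge C\,\frac{H^5S(A+B+m)\iota}{\epsilon^2}\Big(\frac{36mH^2}{\epsilon}\Big)^{m/2},$$
then with probability at least $1-p$ the output is an $\epsilon$-approximate safe best response.

In [4] the fixed opponent is unknown. For a Markov opponent this does not change the rates.

**Proposition 8.** From $K\ge CH^5S(A+B)\iota/\epsilon^2$ episodes against an unknown Markov policy $\nu$, one can compute a Markov policy $\hat\nu$ such that $\sup_\mu|V^{\mu,\nu}-V^{\mu,\hat\nu}|\le\epsilon/4$ with probability at least $1-p$.

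An $\epsilon/2$-approximate safe best response to $\hat\nu$ is then an $\epsilon$-approximate safe best response to $\nu$.

## 5 Hardness for Learning the Safe Best Response

We now show that the better of Theorems 6 and 7 cannot be improved by more than logarithmic factors in $S,A,B$ or $\epsilon$.

**Theorem 9** (Lower bound). There are absolute constants $c_0,c_1>0$ with the following property. Let $m\ge1$, $H\ge3$, $S\ge4$, $A\ge8$, $B\ge2m$ and $\epsilon\le c_0H$. Then there are a mixture $\bar\nu$ of $m$ Markov policies and a finite family of games such that:

1. All games in the family have the same rewards, a common exact Nash equilibrium, and a common exact best response to $\bar\nu$.
2. Suppose an algorithm uses at most $K$ episodes and, in each game of the family, outputs an $\epsilon$-approximate safe best response with probability at least $3/4$. Then
$$K\ge c_1\frac{H^3S(A+B)}{\epsilon^2}\min\Big\{A,\ B,\ \Big(\frac{c_0H}\epsilon\Big)^{m/2}\Big\}.$$

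The algorithm may know the family and $\bar\nu$, use unlimited computation, and output any general policy. By part 1, either objective alone needs no samples in these games.

In the construction, the opponent chooses one of $L$ openings and may then be sent to a random matrix game. The opening determines how much can be risked and the posterior over types. It thereby selects one of $L$ points on a paraboloid of trade-offs. Points at distance $\sqrt{\epsilon/H}$ already differ in worth by order $\epsilon$, so one matrix can hide an independent search problem at each point. In one family the learner must find the column that refutes a row. In a second family it must find the row that beats a column.

**Corollary 10** (Minimax rate). For fixed $m$, and parameters as in Theorem 9, the minimax number of episodes is
$$\frac{S(A+B)}{\epsilon^2}\min\{A,\ B,\ \epsilon^{-m/2}\}$$
up to $\mathrm{poly}(H)$ and logarithmic factors.

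This follows from Theorems 6, 7 and 9, because $AB\le(A+B)\min\{A,B\}\le2AB$. Taking $\epsilon=c_0H/4$ in Theorem 9 gives a second consequence.

**Corollary 11** (The product $AB$ returns). Let $H\ge3$, $S\ge4$, $A,B\ge8$ and $m=\lceil\log_2\min\{A,B\}\rceil$. Then $\Omega(HSAB)$ episodes are needed even for accuracy $c_0H/4$.

**Implications for algorithm design.** One might try to steer Nash V-learning toward a good equilibrium by breaking ties, by regularizing, or by mixing the opponent model into training. Theorem 9 shows that no such modification can meet Definition 1 at the original rate.

## 6 Conclusion

We determined how the cost of learning a safe best response depends on the states, the actions and the accuracy. The rate $S(A+B)/\epsilon^2$ of self-play relies on the freedom to return any equilibrium. Asking for the best one against a single Markov opponent raises the exponent to $5/2$, until trying all action pairs becomes cheaper. Our bounds do not match in $H$, or in factors that depend only on $m$, and we leave both gaps open.

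## A Bellman Equations for Profiles

When $(h,s)$ is fixed, we write $r_{ab}=r_h(s,a,b)$, and $\mathbb E_{ab}$ for expectation over $s'\sim\mathbb P_h(\cdot|s,a,b)$.

**Lemma 12.**

(a) The profile of a finite mixture of policies is at least the corresponding average of their profiles.

(b) Let $\mathcal C$ be compact, and suppose $\langle q,u\rangle\le\max_{v\in\mathcal C}\langle q,v\rangle+\delta$ for all $q\in\mathcal Q$. Then some $v\in\mathrm{conv}\,\mathcal C$ satisfies $v\ge u-\delta\mathbf 1$.

(c) Every policy $\mu$ at $(h,s)$ is described by the law $x$ of its first action and by continuations $\mu^{abs'}$. Its profile is $\Phi(x,u)$, where $u_{ab}=r_{ab}\mathbf 1+\mathbb E_{ab}\,\mathbf v_{h+1}^{\mu^{abs'}}(s')$.

*Proof.* (a) Coordinates $j\ge1$ are linear in the mixture. Coordinate $0$ is an infimum of linear functions.

(b) By the minimax theorem, $\max_{v\in\mathrm{conv}\,\mathcal C}\min_{q\in\mathcal Q}\langle q,v-u\rangle\ge-\delta$.

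(c) Obtain $\mu^{abs'}$ by fixing the first step of the history and conditioning the seed on $a$. The formula for $j\ge1$ is the tower rule. For coordinate $0$, the min-player chooses $b$ independently of $a$. She then sees $(a,b,s')$ and can respond to each continuation separately. ∎

**Proof of Lemma 4.** By (M1), $\underline V\le V^\star$. Let $\mu$ be safe. By (M2) and Lemma 12(b), some $v\in\mathrm{conv}\,\mathcal C$ satisfies $v\ge\mathbf v^\mu-\delta\mathbf 1$. Hence $\underline V\ge v_0\ge V^\star-\delta\ge\underline V-\delta$, and $v$ is feasible. The optimizer $\hat v$ therefore has $\hat v_0\ge V^\star-2\delta$ and $\sum_j\omega_j\hat v_j\ge V^{\mu,\bar\nu}-\delta$. By (M1) and Lemma 12(a), the profile of the mixture is at least $\hat v$. ∎

## B Properties of Frontier Exploration

**Proof of Lemma 5.** Let $\Sigma_h=\sum_k\delta_h^k(s_h^k)$. Each term is at most $\rho$ plus the width of the selected cell. We sum these widths in three parts.

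First, at most $XH$ visits belong to first stages. They contribute at most $XH^2$.

Second, a term $\delta_t(s'_t)$ recorded in stage $i$ enters (1) with weight $1/n_i$, and is used in at most $n_{i+1}$ visits. These terms contribute at most $(1+1/H)\Sigma_{h+1}$.

Third, $n_i\ge H$ implies $n_{i+1}\ge(1+\frac1{2H})n_i$, so $\sum_{l\le i}n_l\le(2H+1)n_i$. If the $y$-th visit to a cell lies in stage $i+1$, then $y\le(2H+3)n_i\le5Hn_i$. The bonus at that visit is thus at most $\xi\sqrt{5H/y}$. Summing over $y$, and applying Cauchy–Schwarz over the cells, gives at most $5\xi\sqrt{HXK}$.

Altogether,
$$\Sigma_h\le K\rho+XH^2+5\xi\sqrt{HXK}+(1+1/H)\Sigma_{h+1}.$$
Unroll this using $\Sigma_{H+1}=0$ and $(1+1/H)^H\le3$. ∎

The proofs below use three conventions.

*Union bounds.* At most $HK$ stages begin in a run. Each begins at a stopping time, when its cell and length are known. At its $t$-th visit we condition on everything that happened before the actions are drawn. This fixes $\mathcal C_t,\delta_t,g_t$, and also $x_t,\lambda_t$ where these are used. We apply martingale bounds within each stage, padding an unfinished stage with null rounds, and take a union bound over the stages.

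*Clipping.* Suppose a vector is dominated by a vector in $[0,H-h+1]^{m+1}$. Clipping preserves this domination and does not decrease any coordinate. It therefore preserves every inequality that we prove for stored vectors.

*Initial cells.* Zero vectors satisfy (M1), and (M2) is automatic when $\delta_h(s)=H$. When proving (M2), we may therefore assume that every cell of $(h,s)$ has completed a stage.

## C Proof for Frontier Q-learning

**Lemma 13.** With probability at least $1-p$, every menu $\mathcal C_h(s)$ is at all times valid with width $\delta_h(s)$.

*Proof.* Consider a stage of length $n$ of cell $(a,b)$, and let $\beta=H\sqrt{m\iota/n}$. We require, for all $q\in\mathcal N$,
$$\frac1n\sum_tg_t(q,s'_t)\le\frac1n\sum_t\mathbb E_{ab}\,g_t(q,s')+\beta\mathbf 1,\tag{3}$$
$$\mathbb E_{ab}\,G_{h+1}(s',q)\le\frac1n\sum_tG_{h+1}(s'_t,q)+\beta.\tag{4}$$
By Azuma–Hoeffding, each scalar inequality fails with probability at most $e^{-2m\iota}$. There are at most $HK(m+2)(3mK)^m\le pe^{2m\iota}$ of them. Assume that they all hold, and use backward induction on $h$.

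For (M1), combine (3), the induction hypothesis and Lemma 12(a). They show that $u^q$ is at most $r_{ab}\mathbf 1$ plus the expected profile of its continuation. The same holds for convex combinations. Since $\Phi$ is monotone in $u$, Lemma 12(c) gives (M1).

For (M2), inequality (4) and the induction hypothesis give, for $q\in\mathcal N$,
$$r_{ab}+\mathbb E_{ab}\,G_{h+1}(s',q)\le\max_{u\in U_{ab}}\langle q,u\rangle+\frac1n\sum_t\delta_t(s'_t)+2\beta .$$
Both sides are $H$-Lipschitz in $q$ for the $\ell_1$ norm, and $2H/K\le2\beta$. So for every $q\in\mathcal Q$, the left side is at most $\max_{u\in U_{ab}}\langle q,u\rangle+\gamma(a,b)$.

Now write any profile as $\Phi(x,u)$, using Lemma 12(c). By Lemma 12(b), there are $u'_{ab}\in\mathrm{conv}\,U_{ab}$ with $u'_{ab}\ge u_{ab}-\gamma(a,b)\mathbf 1$. Then $\Phi(x,u')$ lies in the menu and is at least $\Phi(x,u)-\max_{a,b}\gamma(a,b)\mathbf 1$. This proves (M2). ∎

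**Proof of Theorem 6.** Lemma 5 with $X=SAB$ gives
$$\min_k\delta_1^k(s_1)\le3H^3SAB/K+60\sqrt{mH^5SAB\iota/K}\le\epsilon/2 .$$
Apply Lemmas 13 and 4. ∎

## D Proof for Frontier V-learning

Both bandits receive losses in $[0,3H]$. The penalty has partial derivatives $Hq(\lambda)_{\tau(i)}-z_{\tau(i)}\in[-2H,3H]$. Lemma 19 therefore applies. Its conclusions hold for both bandits in all stages, except with probability $HK(A+B+m)e^{-\iota}\le p$. We work on this event in D.1 and D.2.

### D.1 Learning one point

**Lemma 14.** Suppose all menus at step $h+1$ are valid. After each stage of a cell $z$ of $(h,s)$, the vector $v^z$ satisfies (M1), and
$$\min_{q\in\mathcal Q}\{G_h(s,q)+R_z(q)\}\le\min_{q\in\mathcal Q}\{\langle q,v^z\rangle+R_z(q)\}+\gamma(z).\tag{5}$$

*Proof.* The conditional mean losses of the min-bandit are
$$\ell_t(b)=\sum_ax_t(a)\big[r_{ab}+\mathbb E_{ab}\,g_t(b,s')_0\big],\qquad\ell_t(j)=\sum_{a,b}x_t(a)\nu_h^j(b|s)\big[r_{ab}+\mathbb E_{ab}\,g_t(b,s')_j\big].$$
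Given $(a,b,s')$, the attached policy continues with a mixture over $t$ whose weights are proportional to $x_t(a)$. Apply Lemma 12(a), Lemma 12(c), and (M1) at step $h+1$. Coordinate $0$ of the profile is at least $\min_b\frac1n\sum_t\ell_t(b)$, and coordinate $j$ is at least $\frac1n\sum_t\ell_t(j)$. Lemma 19(i) now gives (M1).

To prove (5), define the convex functions
$$F_a(\lambda)=\sum_b\Big[|q^b(\lambda)|\,r_{ab}+\mathbb E_{ab}\,G_{h+1}\big(s',q^b(\lambda)\big)\Big].$$
Write any profile as $\Phi(x,u)$. Bounding the minimum in (2) by a weighted average gives
$$\langle q(\lambda),\Phi(x,u)\rangle\le\sum_ax(a)\sum_b\langle q^b(\lambda),u_{ab}\rangle\le\max_aF_a(\lambda).$$
Hence $G_h(s,q(\lambda))\le\max_aF_a(\lambda)$.

Next, the pair $(\tau(i_t),b_t)$ equals $(j,b)$ with probability $q^b(\lambda_t)_j$, independently of $a_t$. Conditionally on the past,
$$\mathbb E[Y_t+\delta_t(s'_t)\mid a_t=a]=\sum_b\mathbb E_{ab}\Big[|q^b(\lambda_t)|\big(r_{ab}+\delta_t(s')\big)+\langle q^b(\lambda_t),g_t(b,s')\rangle\Big]\ge F_a(\lambda_t),$$
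where the inequality is (M2) at step $h+1$.

Let $\bar\lambda=\frac1n\sum_t\lambda_t$. Each bandit has error term $10D\beta\le\xi/(2\sqrt n)$ in Lemma 19. Therefore
$$\begin{aligned}G_h(s,q(\bar\lambda))+R(\bar\lambda)&\le\max_a\frac1n\sum_t\big[F_a(\lambda_t)+R(\lambda_t)\big]\\&\le\frac1n\sum_t\big[Y_t+\delta_t(s'_t)+R(\lambda_t)\big]+\frac{\xi}{2\sqrt n}\\&\le\min_\lambda\{\langle\lambda,\underline\ell\rangle+R(\lambda)\}+\gamma(z).\end{aligned}$$
The first line uses convexity. The second uses both parts of Lemma 19 for the max-bandit. The third uses Lemma 19(ii) for the min-bandit, together with (1).

Finally, among all $\lambda$ with $q(\lambda)=q$, the smallest value of $\langle\lambda,\underline\ell\rangle$ is $\langle q,v^z\rangle$ before clipping. This proves (5). ∎

### D.2 Certified menus

**Lemma 15.** If (5) holds for every cell of $(h,s)$, then (M2) holds with $\delta=\rho+\max_z\gamma(z)$.

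*Proof.* Fix $q\in\mathcal Q$ and the profile $v$ of any policy. The coordinates of $v+Hq$ lie in $[0,2H]$. Subtract coordinate $0$ from all coordinates and round to the grid. This gives a cell
$$z=v+Hq-(v_0+Hq_0)\mathbf 1+\zeta,\qquad\|\zeta\|_2^2\le4mH^2/d^2 .$$
For every $q'\in\mathcal Q$ we have $\langle\mathbf 1,q'-q\rangle=0$, so
$$\big[\langle q',v\rangle+R_z(q')\big]-\big[\langle q,v\rangle+R_z(q)\big]=\tfrac H2\|q'-q\|_2^2-\langle\zeta,q'-q\rangle\ge-\frac{\|\zeta\|_2^2}{2H}\ge-\rho .$$
Since $\langle q',v\rangle\le G_h(s,q')$, inequality (5) yields
$$\langle q,v\rangle+R_z(q)-\rho\le\min_{q'}\{G_h(s,q')+R_z(q')\}\le\langle q,v^z\rangle+R_z(q)+\gamma(z).$$
Cancel $R_z(q)$ and take the supremum over $v$. Homogeneity extends the bound to all $q\ge0$. ∎

**Proof of Theorem 7.** By Lemmas 14 and 15 and backward induction, all menus are valid. We have $3H\rho\le6\epsilon/25$ and $X=Sd^m\le S(36mH^2/\epsilon)^{m/2}$. Lemma 5 gives
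$$\min_k\delta_1^k(s_1)\le\frac{3H^3X}K+900\sqrt{\frac{H^5X(A+B+m)\iota}K}+\frac\epsilon4\le\frac\epsilon2 .$$
Apply Lemma 4. ∎

### D.3 An unknown Markov opponent

**Proof of Proposition 8.** Suppose $(h,s)$ was visited $N$ times before episode $k$. Let $\hat\nu_h^k(\cdot|s)$ be the empirical law of the opponent's actions there, and let $\chi_h^k(s)=\min\{1,\sqrt{B\iota/N}\}$. If $N=0$, take any law and $\chi_h^k(s)=1$. Apply Hoeffding's inequality to every subset of $\mathcal B$. Except with probability $HSKe^{-\iota}\le p/3$, every total variation error is at most the corresponding $\chi_h^k(s)$.

Let $\mathbb E_a$ denote expectation over $b\sim\nu_h(\cdot|s)$ and the next state. Define $W_{H+1}^k=0$ and
$$W_h^k(s)=\min\{H,\ H\chi_h^k(s)+\max_a\mathbb E_aW_{h+1}^k(s')\}.$$
By backward induction, $|V_h^{\mu,\nu}(s)-V_h^{\mu,\hat\nu^k}(s)|\le W_h^k(s)$ for every general $\mu$. The function $W^k$ is determined before episode $k$ and is nonincreasing in $k$.

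Run Algorithm 1 without menus. Use the cells $a\in\mathcal A$ and $\xi=H\sqrt\iota$, and replace $\rho$ by $H\chi_h^k(s)$. Consider a stage of cell $a$ whose visits occur in episodes $k_1,\dots,k_n<k$. Azuma–Hoeffding and monotonicity give
$$\frac1n\sum_tW_{h+1}^{k_t}(s'_t)+\frac\xi{\sqrt n}\ge\frac1n\sum_t\mathbb E_aW_{h+1}^{k_t}(s')\ge\mathbb E_aW_{h+1}^k(s').$$
This holds for all stages, except with probability $HKe^{-2\iota}\le p/3$. Backward induction then gives $W_h^k\le\delta_h^k$.

In the proof of Lemma 5, the term $K\rho$ becomes $\sum_kH\chi_h^k(s_h^k)\le H(S+2\sqrt{SBK\iota})$. With $X=SA$, the stated $K$ gives $\min_k\delta_1^k(s_1)\le\epsilon/4$. Output $\hat\nu^k$ for a minimizing $k$. ∎

## E Proof of Hardness for Learning the Safe Best Response

Section E.1 constructs two families of games. Section E.2 shows that a safe best response must locate many hidden entries, and Section E.3 bounds how quickly they can be found. Section E.4 completes the proof of Theorem 9.

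### E.1 Markov game construction

**Parameters.** Take $c_0=10^{-6}$ and set
$$H'=\lfloor H/2\rfloor,\qquad\sigma=300\epsilon/H'\le1/48,\qquad L=\min\big\{\lfloor A/3\rfloor,\ \lfloor B/2\rfloor,\ \lceil(1100\sigma)^{-m/2}\rceil\big\}.$$
Choose $\theta_1,\dots,\theta_L\in[5/4,7/4]^m$ with $\|\theta_i-\theta_k\|_2^2\ge16m\sigma$ for $i\ne k$. Such points exist by a volume argument. The balls of radius $\sqrt{16m\sigma}$ around a maximal separated set cover the cube, which has volume $4^{-m/2}$. Each ball has volume at most $(32\pi e\sigma)^{m/2}$, and $128\pi e<1100$.

Define
$$\kappa_i=\frac12+\frac{\|\theta_i\|_2^2}{16m},\qquad w_i=\frac12-\frac{\|\theta_i\|_2^2}{16m},\qquad f_i(u)=\kappa_i-\frac{\langle\theta_i,u\rangle}{4m}.$$
For $\theta\in[1,2]^m$, expanding the square gives
$$f_i(\theta/2)=\frac12+\frac{\|\theta_i-\theta\|_2^2-\|\theta\|_2^2}{16m}\in\Big[\frac14,\frac12\Big].$$
In particular,
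$$f_k(\theta_k/2)=w_k,\qquad f_i(\theta_k/2)\ge w_k+\sigma\quad(i\ne k),\qquad f_i(\tfrac12\mathbf 1)\ge\tfrac7{16}.\tag{6}$$

**States and rewards.** There are a waiting state $s_1$, absorbing states *win* and *lose*, and $S-3$ further states. The state *win* pays $1$ at each of the last $H'$ steps. All other rewards are zero.

A *table* is a pair $T=(h,s)$, where $2\le h\le\lceil H/2\rceil$ and $s$ is one of the further states. The set $\mathcal T$ of tables has size at least $SH/16$. At table $T$, the pair $(a,b)$ leads to *win* with probability $M_T(a,b)$, and otherwise to *lose*. We write $M_T(x,b)=\sum_ax(a)M_T(a,b)$.

**The matrices.** Each family has a base matrix and disjoint sets of entries $E_1,\dots,E_L$ of equal size. A game in the family is specified by one *planted entry* $e_{iT}\in E_i$ for every $i$ and $T$. The matrix $M_T$ is the base matrix with the entries $e_{1T},\dots,e_{LT}$ perturbed. Each planted entry determines a *key row* $a_{iT}$ and a mixed action $x_{iT}^\star$. A *flat row* is a row whose entries all equal $5/12$.

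*Family I (hidden columns).*

- For $k\in[L]$ and $y\in\{0,1\}$, row $(k,y)$ has the vector $\theta_k/2$ in the first $m$ columns and $w_k$ in every other column. The remaining $A-2L\ge1$ rows are flat.
- $E_i$ consists of the entries of rows $(i,0)$ and $(i,1)$ outside the first $m$ columns. Thus $|E_i|=2(B-m)\ge B$.
- Planted entries are lowered by $\sigma$. The key row is whichever of $(i,0),(i,1)$ does not contain $e_{iT}$.
- $x_{iT}^\star$ plays the key row. We set $\alpha=1$ and $w_i^\star=w_i$.

*Family II (hidden rows).*

- One row is flat. Every other row has a vector $u\in[1/2,1]^m$ in the first $m$ columns, $f_i(u)$ in column $m+i$ for $i\in[L]$, and $1$ in any remaining columns. *Anchor row* $k\in[L]$ has $u=\theta_k-\frac34\mathbf 1$. The other $A-L-1$ rows are *candidates* and have $u=\frac34\mathbf 1$.
- $E_i$ consists of the candidates' entries in column $m+i$. Thus $|E_i|=A-L-1\ge A/2\ge4$.
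- Planted entries are raised by $\sigma$. The key row is the row containing $e_{iT}$.
- $x_{iT}^\star$ mixes anchor $i$ and the key row equally. We set $\alpha=1/2$ and $w_i^\star=w_i+\sigma/2$.

In both families, $w_i^\star\le\frac12-\frac{25}{256}+\frac1{96}<\frac5{12}$.

**The opening.** At step 1 only the min-player's action matters. An action $b>L$ leads to *win* or *lose* with equal probability. An action $i\le L$ has two equally likely outcomes:

- The game is decided at once, and is won with probability $1-w_i^\star$.
- The game moves to a uniformly random table.

The second outcome is implemented by remaining in $s_1$ with step-dependent exit probabilities that ignore the actions. None of these probabilities depends on the planted entries.

**The opponent model.** Let $\Theta=\sum_{i,j}\theta_{ij}\le2mL$. Type $j$ has weight $\omega_j=\sum_i\theta_{ij}/\Theta$. It opens with $i\in[L]$ with probability proportional to $\theta_{ij}$, plays column $j$ at every table, and plays action $1$ elsewhere. Each type is Markov, and the opening and type equal $(i,j)$ with probability $\theta_{ij}/\Theta$.

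### E.2 From safe best responses to key rows

Define the score
$$\Lambda_{iT}(x)=\frac1{4m}\sum_{j=1}^m\theta_{ij}M_T(x,j)+\min_bM_T(x,b).$$

**Lemma 16.** In both families, $\min_bM_T(x_{iT}^\star,b)=w_i^\star$. Moreover, for every $x\in\Delta_{\mathcal A}$,
$$\Lambda_{iT}(x_{iT}^\star)-\Lambda_{iT}(x)\ge\sigma\big(\alpha-x(a_{iT})\big).$$

*Proof.* In both families, the payoffs of $x_{iT}^\star$ in the first $m$ columns form the vector $\theta_i/2$, whose entries are at least $5/8$. In Family I, all its other payoffs equal $w_i$. In Family II, the functions $f_k$ are affine. By (6), the payoff is $w_i+\sigma/2$ in column $m+i$, and at least $w_i+\sigma$ in column $m+k$ for $k\ne i$. This proves the first claim. It also gives $\Lambda_{iT}(x_{iT}^\star)=\kappa_i$ in Family I and $\kappa_i+\sigma/2$ in Family II.

Let $b^\star$ be the column of $e_{iT}$, and put
$$\psi(a)=\frac1{4m}\sum_j\theta_{ij}M_T(a,j)+M_T(a,b^\star).$$
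Then $\Lambda_{iT}(x)\le\sum_ax(a)\psi(a)$. By (6), a flat row has
$$\psi\le\kappa_i-f_i(\tfrac12\mathbf 1)+\tfrac5{12}\le\kappa_i-\tfrac1{48}\le\kappa_i-\sigma .$$

In Family I, the key row has $\psi=\kappa_i$, and the row containing $e_{iT}$ has $\psi=\kappa_i-\sigma$. For $k\ne i$, row $(k,y)$ has $\psi\le\kappa_i-f_i(\theta_k/2)+w_k\le\kappa_i-\sigma$. Hence $\Lambda_{iT}(x)\le\kappa_i-\sigma(1-x(a_{iT}))$.

In Family II, the key row has $\psi=\kappa_i+\sigma$, and every other non-flat row has $\psi=\kappa_i$. Hence $\Lambda_{iT}(x)\le\kappa_i+\sigma x(a_{iT})$. ∎

For a general policy $\mu$, let $x_{iT}^\mu$ be the law of its action at table $T$, given that the min-player opened with $i$, played action $1$ while waiting, and $T$ was reached. Before the table, all rewards are zero and the max-player does not affect the transitions. So $x_{iT}^\mu$ is determined by $\mu$ alone. Write $\mathrm{avg}$ for the uniform average over the indicated indices.

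**Lemma 17.** Part 1 of Theorem 9 holds for each family. Every $\epsilon$-approximate safe best response $\mu$ satisfies
$$\operatorname{avg}_{i,T}\,x_{iT}^\mu(a_{iT})\ge\alpha-1/100 .$$

*Proof.* An opening $b>L$ holds the max-player to $H'/2$. Always playing a flat row guarantees $H'/2$, because $w_i^\star<5/12$. These two policies form a Nash equilibrium of every game in the family, and $V^\star=H'/2$. At the tables, the model only uses the first $m$ columns, which contain no planted entry. Its best responses are therefore the same throughout the family. This proves part 1.

Let $\mu^\star$ play $x_{iT}^\star$ at table $T$ after opening $i$. By Lemma 16, after any opening $i$ it wins with probability at least $\frac12(1-w_i^\star)+\frac12w_i^\star=\frac12$. So $\mu^\star$ is safe.

Against $\mu$, the min-player can open with $i$, play action $1$ while waiting, and choose at each table a column that is worst for $x_{iT}^\mu$. The condition $V^{\mu,\dagger}\ge H'/2-\epsilon$ therefore implies
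$$\operatorname{avg}_T\Big[w_i^\star-\min_bM_T(x_{iT}^\mu,b)\Big]\le2\epsilon/H'\qquad\text{for every }i.\tag{7}$$
Since $\mu^\star$ is safe, we also have $V^{\mu^\star,\bar\nu}-V^{\mu,\bar\nu}\le\epsilon$. Written out, this is
$$\frac{H'}{2\Theta}\sum_i\operatorname{avg}_T\sum_j\theta_{ij}\big[M_T(x_{iT}^\star,j)-M_T(x_{iT}^\mu,j)\big]\le\epsilon .\tag{8}$$
Multiply (8) by $\Theta/(2mLH')\le1/H'$, and add the average of (7) over $i$. This gives
$$\operatorname{avg}_{i,T}\big[\Lambda_{iT}(x_{iT}^\star)-\Lambda_{iT}(x_{iT}^\mu)\big]\le3\epsilon/H'=\sigma/100 .$$
Lemma 16 completes the proof. ∎

### E.3 Key rows are hard to find

**Lemma 18.** Draw the planted entries independently and uniformly. Let an algorithm run for at most $K$ episodes and output $\hat\mu$, and put $n_0=20K/(L|\mathcal T|)$. Then
$$\mathbb E\operatorname{avg}_{i,T}\,x_{iT}^{\hat\mu}(a_{iT})\le\frac\alpha2+\frac1{20}+2\sigma\sqrt{\frac{n_0}{|E_1|}} .$$

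*Proof.* Let $N_{iT}$ count the plays of entries of $E_i$ at table $T$. An episode visits at most one table, and the sets $E_i$ are disjoint. So $\sum_{i,T}N_{iT}\le K$, and in every run at most a $1/20$ fraction of the pairs $(i,T)$ have $N_{iT}>n_0$. It remains to bound $\mathbb E[x_{iT}^{\hat\mu}(a_{iT})\mathbb 1\{N_{iT}\le n_0\}]$ for each pair.

Fix $(i,T)$ and all the other planted entries. Halt the algorithm just before any play that would make $N_{iT}$ exceed $n_0$. Let $P_e$ be the law of this stopped run, including the algorithm's randomness, when $e_{iT}=e$. Let $P_0$ be its law when no entry is planted for $(i,T)$.

For $e\in E_i$, let $Z_e$ be the mass that $x_{iT}^{\hat\mu}$ puts on the key row determined by $e$. Set $Z_e=0$ if the run was halted. The quantity to bound is $\operatorname{avg}_e\mathbb E_eZ_e$.

Every run satisfies $\operatorname{avg}_eZ_e\le\alpha/2$. Indeed, as $e$ varies, the key row is uniform over two rows in Family I and over at least four rows in Family II.

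The games behind $P_0$ and $P_e$ differ only in entry $e$ of table $T$. The two Bernoulli parameters there differ by $\sigma$ and lie in $[3/16,9/16]$. Since $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$, the chain rule gives
$$\mathrm{KL}(P_0\|P_e)\le8\sigma^2\,\mathbb E_0N_e ,$$
where $N_e$ counts the plays of that entry. In the stopped run, $\sum_eN_e\le n_0$. Pinsker's and Jensen's inequalities now give
$$\operatorname{avg}_e\mathbb E_eZ_e\le\operatorname{avg}_e\Big[\mathbb E_0Z_e+2\sigma\sqrt{\mathbb E_0N_e}\Big]\le\frac\alpha2+2\sigma\sqrt{\frac{n_0}{|E_1|}} .\qquad∎$$

### E.4 Combining the bounds

Suppose the algorithm succeeds with probability at least $3/4$ in every game of a family. By Lemma 17, the expectation in Lemma 18 is at least $\frac34(\alpha-\frac1{100})$. Since $\alpha\ge1/2$,
$$2\sigma\sqrt{n_0/|E_1|}\ge\frac\alpha4-\frac3{400}-\frac1{20}\ge\frac1{16},\qquad\text{so}\qquad K\ge\frac{L\,|\mathcal T|\,|E_1|}{20480\,\sigma^2}.$$
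Use Family I if $B\ge A$, and Family II otherwise. Then $|E_1|\ge(A+B)/4$. Because $H'\ge H/3$, we have $\sigma\le900\epsilon/H$, and hence $L\ge\frac14\min\{A,B,(c_0H/\epsilon)^{m/2}\}$. Together with $|\mathcal T|\ge SH/16$, this proves Theorem 9. ∎

## F Auxiliary Lemma for Penalized Adversarial Bandits

We need a bandit algorithm that allows a known convex penalty and reports a confidence bound for every arm. The following is a small modification of Neu's analysis [18].

There are $N$ arms and $n$ rounds, and $\iota\ge\max\{1,\log N\}$. The penalty $R$ is convex and differentiable, with $\|\nabla R\|_\infty\le D$ on the simplex. In round $t$, the learner draws $i_t\sim\lambda_t$ and sees a loss $Y_t\in[0,D]$. Let $\ell_t(i)$ be the mean of $Y_t$ given the past and $i_t=i$. It may depend on the whole past, including $\lambda_t$.

> **Algorithm 3.** Set $\eta=\sqrt{\iota/(Nn)}$ and $\beta=\sqrt{N\iota/n}$, and let $\lambda_1$ be uniform. After round $t$, set
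> $$\hat\ell_t(i)=\frac{Y_t\mathbb 1\{i_t=i\}}{\lambda_t(i)+\eta},\qquad\lambda_{t+1}(i)\propto\lambda_t(i)\exp\Big(-\frac\eta D\big[\hat\ell_t(i)+\partial_iR(\lambda_t)\big]\Big).$$
> After round $n$, report $\underline\ell=\frac1n\sum_t\hat\ell_t-D\beta\mathbf 1$.

**Lemma 19.** With probability at least $1-Ne^{-\iota}$:

(i) $\underline\ell\le\frac1n\sum_t\ell_t$;

(ii) $\frac1n\sum_t[Y_t+R(\lambda_t)]\le\min_\lambda\{\langle\lambda,\underline\ell\rangle+R(\lambda)\}+10D\beta$.

*Proof.* Rescale so that $D=1$. Fix $i$ and let $y=\eta Y_t\mathbb 1\{i_t=i\}/\lambda_t(i)$. Then $\eta\hat\ell_t(i)\le y/(1+y)\le\log(1+y)$. So the conditional mean of $e^{\eta\hat\ell_t(i)}$ is at most $1+\eta\ell_t(i)\le e^{\eta\ell_t(i)}$. Markov's inequality for the resulting supermartingale gives
$$\sum_t\big(\hat\ell_t(i)-\ell_t(i)\big)\le\iota/\eta=n\beta,$$
except with probability $e^{-\iota}$. A union bound over the arms proves (i).

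Assume (i), and fix $\lambda$. Let
$$\Gamma=\frac1n\sum_t[Y_t+R(\lambda_t)]-\langle\lambda,\underline\ell\rangle-R(\lambda).$$
We always have $\Gamma\le3+\beta$, so we may assume $\beta\le1$.

The algorithm is exponential weights on the nonnegative losses $y_t=\hat\ell_t+\nabla R(\lambda_t)+\mathbf 1$. The standard potential bound for nonnegative losses gives
$$\sum_t\langle\lambda_t-\lambda,y_t\rangle\le\frac{\log N}\eta+\frac\eta2\sum_{t,i}\lambda_t(i)y_t(i)^2\le\frac{\log N}\eta+\eta\sum_{t,i}\hat\ell_t(i)+4\eta n .$$
The second inequality uses $y_t(i)^2\le2\hat\ell_t(i)^2+8$ and $\lambda_t(i)\hat\ell_t(i)\le1$.

We also have $\langle\lambda_t,\hat\ell_t\rangle=Y_t-\eta\sum_i\hat\ell_t(i)$, and convexity gives $R(\lambda_t)-R(\lambda)\le\langle\nabla R(\lambda_t),\lambda_t-\lambda\rangle$. By (i), $\frac1n\sum_{t,i}\hat\ell_t(i)\le N(1+\beta)\le2N$. Since $\eta N=\beta$,
$$\Gamma\le\beta+\frac{\log N}{\eta n}+4\eta N+4\eta\le10\beta .\qquad∎$$
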